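# A Short Proof that k Horn Clauses Do Not Allow Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jappy, Nock and Gascuel proved that, unless RP = NP, sets of k function-free non recursive Horn clauses are not robustly learnable for any constant k > 0. Their proof rests on the hardness of approximating the clique number, and so on the PCP theorem. We give a proof whose only outside ingredient is the NP-completeness of Clique. One counting argument on unweighted examples handles every k at once. The results for determinate and local clauses follow from the same argument.

## 1 INTRODUCTION AND MOTIVATION

A learner in Inductive Logic Programming (ILP) seldom knows that its hypothesis language can express the target concept. Robust learning (Höffgen and Simon, 1992), also called proper agnostic learning (Kearns et al., 1992), therefore asks only for a hypothesis almost as accurate as the best one in the language. Jappy, Nock and Gascuel (Jappy et al., 1996) showed that this is intractable for programs of k Horn clauses. They encode a graph so that a clause covers a clique. Since k clauses may cover up to k times as many vertices as one, their reduction determines the clique number only within a factor k. They overcome this loss with a gap theorem derived from probabilistically checkable proofs (Arora, 1994).

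An elementary proof can also be assembled from Boolean results, by translating clauses into conjunctions and distinguishing cases. For k = 1, minimising disagreements with a monotone conjunction is hard by a reduction from Vertex Cover (Angluin and Laird, 1988); see (Diochnos, 2026) for a recent account. For k ≥ 2, finding a consistent k-term DNF is hard by reduction from colouring problems (Pitt and Valiant, 1988). Neither result covers the other's case. Later studies pursue further goals, namely approximation bounds for Horn clauses (Nock and Jappy, 1998) and for k-term DNF (Bshouty and Burroughs, 2002), and criteria other than accuracy (Nock, 1999).

In this paper, we give the k clauses k disjoint copies of the graph to cover. The factor k is then attained exactly, and the optimal error determines the clique number. This removes the gap theorem and the example weights of the original proof. It also removes the case distinction and the colouring reductions of the Boolean route: the argument for all k is essentially the one needed for k = 1 alone.

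The ingredients are not new, and our contribution is only to combine them. The encoding of a graph by examples is that of (Jappy et al., 1996), whose Boolean form goes back to (Pitt and Valiant, 1988). Charging a misclassified pair to one of its vertices is the usual step in Vertex Cover reductions such as that of (Angluin and Laird, 1988). Taking k copies is, after complementing the graph, a folklore way to show that finding a largest k-colourable induced subgraph is hard. The conversion of a learner into a randomised decision procedure follows (Pitt and Valiant, 1988) and (Höffgen and Simon, 1992).

Section 2 fixes the setting and section 3 proves the theorem. Section 4 treats the restricted ILP classes, and section 5 discusses the scope of the argument.

## 2 FORMAL PRELIMINARIES

We use the setting of (Jappy et al., 1996), recalling its hypotheses in section 2.1 and its learning model in section 2.2.

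### 2.1 Learning Horn Clauses

An example is a ground clause whose body lists its background facts. A clause $C$ *covers* an example $e$ if it θ-subsumes it, that is, if $C\theta \subseteq e$ for some substitution $\theta$, clauses being viewed as sets of literals. A clause is *function-free* if all its arguments are variables or constants.

The class k-HORN consists of the sets of k function-free non recursive Horn clauses. Reading "k" as "at most k" changes nothing below. Such a set covers an example when one of its clauses does. A *mistake* is a positive example which is not covered, or a negative example which is.

### 2.2 Robust Learning

Let $\mathcal H$ be a hypothesis class, $D$ a distribution on examples of size at most $n$, and $c$ an arbitrary target concept. Write $opt$ for the least error $P_D(h \neq c)$ over $h \in \mathcal H$, and $n_{opt}$ for the least size of a hypothesis attaining it.

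**Definition 1 (Robust Learnability)** *The class $\mathcal H$ allows robust learning if some algorithm $L$ has the following property. For all $c$, $D$ and $\epsilon, \delta \in (0,1)$, given examples drawn from $D$ and labelled by $c$, $L$ runs in time polynomial in $1/\epsilon$, $1/\delta$, $n$ and $n_{opt}$, and with probability at least $1-\delta$ returns $h \in \mathcal H$ with $P_D(h \neq c) \le opt + \epsilon$.*

## 3 THE NEGATIVE RESULT FOR k FUNCTION-FREE NON RECURSIVE HORN CLAUSES

We use one published fact: the problem Clique, which asks whether a given graph $G$ has $t$ pairwise adjacent vertices for a given $t$, is NP-complete (Karp, 1972).

**Theorem 1 (Jappy et al., 1996)** *Let $k \ge 1$ be any fixed integer. If k-HORN allows robust learning, then RP = NP.*

**Proof:** Let $(G,t)$ be an instance of Clique, with $G$ nonempty and of clique number $\omega$. Take $k$ disjoint copies of $G$, with no edges between them. The resulting graph still has clique number $\omega$. Call its vertex set $W$. Introduce unary predicates $q$ and $a_w$ for $w \in W$, and for $A \subseteq W$ put

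$$C_A \;=\; q(X) \leftarrow \bigwedge_{w \in W \setminus A} a_w(X).$$

Let $e_A$ be the example obtained from $C_A$ by replacing $X$ with a constant $l_A$ of its own. Thus $C_B$ covers $e_A$ exactly when $A \subseteq B$. Omitting braces in subscripts, the positive and negative examples are

$$S^+ = \{e_v : v \in W\}, \qquad S^- = \{e_{uv} : u, v \in W \text{ distinct and not adjacent}\}.$$

We establish two properties.

**(P1.1)** *A function-free clause which covers $e_u$ and $e_v$, with $u \neq v$, also covers $e_{uv}$.*

The two examples share no constant, so all arguments in the clause are variables. Its head can only use $q$, and its body can only use predicates $a_w$ with $w \notin \{u,v\}$. Sending every variable to $l_{uv}$ therefore maps it into $e_{uv}$.

**(P1.2)** *The least number of mistakes of an element of k-HORN on $S^+ \cup S^-$ is $|W| - k\omega$.*

Choose a maximum clique $K_i$ in the $i$-th copy of $G$. The hypothesis $\{C_{K_1}, \dots, C_{K_k}\}$ covers $k\omega$ positive examples and no negative one, so it makes $|W| - k\omega$ mistakes.

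Conversely, let $h$ make $r$ mistakes. For each mistake $e_A$, mark one vertex of $A$. If $v$ is unmarked, then $e_v$ is covered, and we assign $v$ to a clause of $h$ which covers it. Two vertices $u, v$ assigned to the same clause are adjacent: otherwise $e_{uv}$ would be a mistake by (P1.1), and $u$ or $v$ would be marked. So each of the $k$ clauses is assigned at most $\omega$ vertices. At most $r$ vertices are marked, and hence $|W| \le r + k\omega$. This proves (P1.2).

Now let $L$ be a robust learner for k-HORN, and let $N = |S^+ \cup S^-|$. Run $L$ with target $S^+$, the uniform distribution on $S^+ \cup S^-$, $\epsilon = 1/(2N)$ and $\delta = 1/4$. Accept if and only if it returns an element of k-HORN making at most $|W| - kt$ mistakes.

- Case 1: $\omega \ge t$. With probability at least $3/4$, the number of mistakes is within $\epsilon N = 1/2$ of the minimum. Being an integer, it then equals $|W| - k\omega \le |W| - kt$, and we accept.
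- Case 2: $\omega < t$. By (P1.2), every hypothesis makes more than $|W| - kt$ mistakes, and we reject.

The procedure takes polynomial time. We have $N \le |W|^2$, each example has at most $|W|$ literals, and the optimal hypothesis in (P1.2) has at most $k|W|$. So $L$ can be stopped after a known polynomial number of steps. Mistakes are easy to count, because each example has a single constant and the only substitution to test sends every variable to it. Finally, $m$ uniform draws can be made from fair coins by rejection sampling, in at most $2m$ trials on average. Giving up and rejecting after $8m$ trials loses probability at most $1/4$, by Markov's inequality, which leaves at least $1/2$ in Case 1.

Thus Clique is in RP, and RP = NP. □

**Remark** The proof also applies if the bodies of all the examples are pooled into one background knowledge $\mathcal{BK}$. A clause then covers the fact $q(l_A)$ when it has an instance with that head and with body in $\mathcal{BK}$. In (P1.1), the head must be $q(X)$ for a variable $X$, and the body literals containing $X$ must be of the form $a_w(X)$ with $w \notin \{u,v\}$. Take the substitution which covers $q(l_u)$ and change the value of $X$ to $l_{uv}$. Coverage remains easy to test, since with unary predicates each variable can be treated separately. The rest is unchanged.

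## 4 CONSEQUENCES ON RESTRICTED ILP CLASSES

The lower bound in (P1.2) holds throughout k-HORN, and it is attained by clauses of the form $C_A$. The proof of Theorem 1 therefore applies as it stands to every subclass of k-HORN containing all sets of $k$ such clauses. This gives the two other negative results of (Jappy et al., 1996).

### 4.1 Determinate clauses

A clause is determinate if, once its head is matched, each new variable met along the body has a unique possible binding. It is $ij$-determinate if, moreover, its predicates have arity at most $j$ and its variables have depth at most $i$. Depth measures distance from the head variables, which have depth 0.

**Theorem 2** *Let $i \ge 0$ and $j, k \ge 1$. Unless RP = NP, $ij$-determinate k-HORN does not allow robust learning.*

**Proof** The predicates of $C_A$ are unary and its only variable occurs in the head. It is thus $ij$-determinate. □

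### 4.2 Local clauses

A variable is free if it does not occur in the head. Link two free variables when they share a literal. A clause is $l$-local if, for each connected component of free variables, at most $l$ literals contain a variable of that component.

**Theorem 3** *Let $l \ge 0$ and $k \ge 1$. Unless RP = NP, $l$-local k-HORN does not allow robust learning.*

**Proof** The clause $C_A$ has no free variable, so it is $l$-local. □

The same reasoning covers the intersection of the two classes.

## 5 CONCLUDING REMARKS

The non learnability of k-HORN comes down to one identity: on $k$ copies of a graph, the best $k$ clauses make exactly $|W| - k\omega$ mistakes. The reduction is polynomial in $k$ as well as in the size of the graph. It also works if the learner is handed the entire labelled sample.

The gap theorem does give the original proof a by-product, namely that $k$ clauses cannot efficiently be made to match even the best single clause. That statement is not part of the theorem, and we do not reprove it. All three negative theorems stated by Jappy, Nock and Gascuel follow, for all their parameter values, from the NP-completeness of Clique.
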